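# Inverse Theorems for Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonally decomposable (odeco) tensor over $\mathbb R^n$ satisfies known quadratic equations, and its flattenings have rank at most $n$. We prove converses in which these properties hold only up to constant factors, with bounds independent of $n$. Our tensors are real and are scaled so that their flattenings have operator norm at most $1$. A tensor of order $d\ge4$ whose two-index flattenings have rank at most $Kn$ is then within Frobenius distance $\varepsilon\sqrt n$ of a sum of $q(d,K,\varepsilon)$ odeco tensors. For symmetric tensors of order $3$, a value of order $n$ for the invariant of a 3-connected cubic graph forces constant correlation with an odeco tensor if and only if the graph is nonplanar. A single invariant of degree $16$ detects this correlation. Finally, a symmetric tensor of order $3$ and squared norm at least $\delta n$ has such correlation once Robeva's quadrics hold with relative error at most $1-\delta$. The constant $1$ is optimal.

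## 1 Introduction

This paper is about the following question. Suppose that a tensor passes the algebraic tests for orthogonal decomposability only up to a constant factor. Must a constant part of it be orthogonally decomposable, however large the dimension is?

Let $V=\mathbb R^n$, and let $\|\cdot\|$ denote the Frobenius norm. For $X\in V^{\otimes d}$ and a nonempty proper subset $I\subset\{1,\dots,d\}$, the *flattening* $X_I$ is the matrix whose rows are indexed by the factors in $I$ and whose columns are indexed by the others. We write $\|\cdot\|_p$ for the Schatten norms of a matrix. Thus $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_\infty$ is the operator norm.

**Definition 1.1.** A tensor is *odeco* if it equals $\sum_{i=1}^n\lambda_i\,v_i^{(1)}\otimes\cdots\otimes v_i^{(d)}$, where each $(v_i^{(k)})_i$ is an orthonormal basis. It is *symmetrically odeco* if the $d$ bases can be taken equal. The $\lambda_i$ are its *weights*. It is *unit* if all weights are $\pm1$.

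**Definition 1.2.** A tensor is *contractive* if all of its flattenings have operator norm at most $1$.

Every tensor can be scaled to be contractive, and then $\|X\|^2\le n$. Our results have content when $\|X\|^2$ is comparable to $n$, as it is for unit odeco tensors. This is a conditioning assumption. We prove three theorems about contractive tensors.

1. In order $d\ge4$, if the two-index flattenings have rank $O(n)$, then the tensor is a sum of boundedly many odeco tensors up to an error $\varepsilon\sqrt n$. In particular, it has tensor rank $O(n)$ up to that error (Theorem 5.1).
2. For symmetric tensors of order $3$, the 3-connected cubic graphs whose invariants certify correlation with an odeco tensor are exactly the nonplanar ones (Theorem 6.1).
3. For symmetric tensors of order $3$ with squared norm comparable to $n$, Robeva's quadrics certify such correlation at every fixed relative error less than $1$, and at none greater than $1$ (Theorem 6.2).

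Section 2 discusses earlier work and recalls some facts about entropy. Section 3 introduces the norms that we use. Section 4 contains the main step, which finds a single rank-one term. Sections 5 and 6 deduce the three theorems.

## 2 Motivation

### 2.1 Recognizing Odeco Tensors

In the method of moments, the parameters of a latent variable model are read from an orthogonal decomposition of a whitened moment tensor [1]. One would like to know from the tensor alone whether such structure is present.

Robeva [21] found quadrics that vanish on symmetrically odeco tensors. For a symmetric $T$ of order $3$, put $(T\bullet T)_{ijkl}=\sum_sT_{ijs}T_{kls}$. The quadrics are the entries of
$$(R_T)_{ijkl}=(T\bullet T)_{ijkl}-(T\bullet T)_{ikjl}.$$
They express associativity of the multiplication defined by $T$. Boralevi, Draisma, Horobeţ and Robeva [5] proved that their real zeros are exactly the odeco tensors. Over $\mathbb C$ they do not cut out the Zariski closure in general [13], [4].

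### 2.2 Stability and Inverse Theorems

The perturbation results [1], [18], [17], [2] begin with a tensor that is assumed to be near an odeco tensor. Hopkins and Steurer [9] recover components when only a constant correlation is assumed. Our problem is to deduce that a correlated odeco tensor exists.

Two results on approximate associativity are closer in spirit. Kitaev [12] shows that finite-dimensional approximate $C^*$-algebras with small defect are close to exact ones, uniformly in the dimension. Gowers and Long [8] describe Latin squares in which a constant fraction of the triples associate. Our defect need not be small, and we are given no preferred basis. For stabilizer states, Nezami and Walter [19] measure the odeco part by the third moment of a partial transpose, which is an invariant of the graph $K_{3,3}$.

### 2.3 Facts about Entropy

A *state* is a positive semidefinite complex matrix of trace $1$. A *channel* is a completely positive trace-preserving map. Real matrices are regarded as complex ones when necessary. We write $S(A)$ for the von Neumann entropy of the marginal on a tensor factor $A$, with natural logarithms. Put $S(A|B)=S(AB)-S(B)$ and $I(A:C|B)=S(A|B)+S(C|B)-S(AC|B)$.

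We use strong subadditivity [16] in its two forms
$$S(ABC)+S(A)\le S(AB)+S(AC),\qquad S(A|B)+S(A|C)\ge0.$$
The second is called *weak monotonicity*. We also use three elementary facts.

- A state bounded above by $I/Z$ has entropy at least $\log Z$.
- An average of $k$ states has entropy at most $\log k$ plus the largest of their entropies.
- If a bipartite unit vector has singular values $s_i$, then its marginals have entropy $-\sum s_i^2\log s_i^2\le2\log\sum s_i$.

The fidelity $F(\rho,\tau)=\|\rho^{1/2}\tau^{1/2}\|_1$ does not decrease under channels.

**Theorem 2.1** (Fawzi and Renner [7]). *For every state $\rho_{ABC}$ there is a channel $\mathcal R$ from $B$ to $BC$ such that $F(\rho_{ABC},(\mathrm{id}\otimes\mathcal R)\rho_{AB})\ge e^{-I(A:C|B)/2}$.*

## 3 Factorization Norms

For a tensor $X$, let $\|X\|_{\rm inj}$ be the maximum of $X(x_1,\dots,x_d)$ over real unit vectors, and let $\mu(X)=\max_k\|X_{\{k\}}\|_\infty$. If $P=P_1\otimes\cdots\otimes P_d$ is a product of orthogonal projections, then
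$$\|X-PX\|^2\le\sum_k\|(I-P_k)X_{\{k\}}\|^2\le\mu(X)^2\sum_k\operatorname{corank}P_k.\tag{3.1}$$
The singular values $s_1\ge s_2\ge\cdots$ of a matrix $A$ satisfy
$$\sum_{j>t}s_j^2\le\|A\|_1^2/t.\tag{3.2}$$

In the rest of this section, $X\in V_1\otimes V_2\otimes V_3\otimes V_4$ for arbitrary Euclidean spaces $V_i$. There are three *pairings*, $12|34$, $13|24$ and $14|23$. We write $X_\pi$ for the flattening given by a pairing $\pi$.

**Definition 3.1.** For a finite family of matrices $a=(a_e)$, put
$$|a|^2=\max\Big(\big\|\sum_e a_ea_e^T\big\|_\infty,\ \big\|\sum_e a_e^Ta_e\big\|_\infty\Big).$$
For $\pi=ij|kl$, let $\gamma_\pi(X)$ be the minimum of $|a||b|$ over all expressions $X=\sum_ea_e\otimes b_e$ with $a_e\in V_i\otimes V_j$ and $b_e\in V_k\otimes V_l$. Put $\Gamma(X)=\max_\pi\gamma_\pi(X)$.

These are row and column norms of the kind used in the noncommutative Grothendieck inequality [20]. We may rescale so that $|a|=|b|$. The triangle inequality then follows by concatenating families, and the minimum is attained by compactness of the relevant set of Gram matrices. The norm $\Gamma$ is invariant under permutations of the factors.

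**Lemma 3.2.** *Let $\pi\ne\pi'$ be pairings.*

*(a) $\|X_\pi\|_\infty\le\gamma_{\pi'}(X)$.*

*(b) If $X\in V^{\otimes4}$, then $\|X_\pi\|_1\le n\gamma_\pi(X)$.*

*(c) $\mu(X)^2\le\gamma_\pi(X)\gamma_{\pi'}(X)$.*

*(d) Define the tensor $XY$ by $(XY)_{12}=X_{12}Y_{12}$. Then $\gamma_{12|34}(XY)\le\mu(X)\mu(Y)$. Moreover, $\nu(XY)\le\gamma_{13|24}(X)\nu(Y)$ when $\nu$ is any of $\gamma_{13|24}$, $\gamma_{14|23}$, $\mu$ and $\|\cdot\|_{\rm inj}$.*

*In particular, $\mu\le\Gamma$ and $\Gamma(XY)\le\Gamma(X)\Gamma(Y)$.*

*Proof.* (a) Up to reordering columns, $X_\pi$ is a sum of Kronecker products $\sum a_e\otimes b_e$. This is the block row $(a_e\otimes I)_e$ times the block column $(I\otimes b_e)_e$.

(b) We have $\sum_e\|a_e\|\|b_e\|\le n|a||b|$ by Cauchy–Schwarz.

(c) By symmetry, assume that $X_{ijkl}=\sum_ea_e(i,j)b_e(k,l)=\sum_fc_f(i,k)d_f(j,l)$ and consider the first factor. For a unit vector $x$,
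$$\|X(x,\cdot,\cdot,\cdot)\|^2=\sum_{e,f}\langle x^Ta_ed_f,\ x^Tc_fb_e\rangle\le|a||d||c||b|.$$

(d) For the first bound, use the columns of $X_{12}$ and the rows of $Y_{12}$ as the two families. Now write $X_{12}=\sum a_e\otimes b_e$ in Kronecker form. A product family $(a_ec_f)$ has norm at most $|a||c|$, which gives the bounds for $\gamma_{13|24}$ and $\gamma_{14|23}$. For unit $x,y$ we have $\sum_e\|a_e^Tx\|\|b_e^Ty\|\le|a||b|$, which gives the bound for $\|\cdot\|_{\rm inj}$. For $\mu$, the last two factors are handled by (a). For the first factor,
$$\Big\|\sum_eb_e(x^Ta_e\otimes I)Y_{12}\Big\|^2\le|b|^2\mu(Y)^2\sum_e\|a_e^Tx\|^2\le|a|^2|b|^2\mu(Y)^2,$$
and the second factor is similar. $\square$

After permuting factors, (d) applies to products along any pairing. We identify an operator on $V\otimes V$ with the tensor whose flattening along $12|34$ it is.

**Lemma 3.3.** *Suppose that $\mu(X)\le1$ and $\|X_\pi\|_1\le Kn$ for all three pairings. For each $L>0$ there is a product $P$ of four orthogonal projections with $\Gamma(PX)\le L$ and $\|X-PX\|^2\le12Kn/L$.*

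*Proof.* For each pairing, the singular value decomposition gives $X=\sum a_e\otimes b_e$ with $\sum\|a_e\|^2=\sum\|b_e\|^2\le Kn$. The matrices $\sum a_ea_e^T$, $\sum a_e^Ta_e$, $\sum b_eb_e^T$ and $\sum b_e^Tb_e$ act on the four different factors. Let $G_k$ be the sum, over the three pairings, of the matrices acting on $V_k$. Let $P_k$ project onto its eigenspaces with eigenvalue at most $L$. Then $\Gamma(PX)\le L$ and $\operatorname{corank}P_k\le3Kn/L$. Now apply (3.1). $\square$

## 4 Finding a Rank-One Term

All of our results rest on the following theorem.

**Theorem 4.1.** *Let $0<\delta\le1$. Suppose that $N\in V^{\otimes4}$ satisfies $\gamma_{13|24}(N)\le1$, $\gamma_{14|23}(N)\le1$ and $\|N_{12}\|_4^4\ge\delta n$. Then*
$$\|N\|_{\rm inj}\ge c(\delta):=\exp(-\exp(C\delta^{-14})),$$
*where $C$ is an absolute constant.*

We will check the last hypothesis with Hölder's inequality, in the form
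$$|\langle N,X\rangle|\ge\delta n,\quad\|X_{12}\|_\infty\le1,\quad\|X_{12}\|_1\le n\quad\Longrightarrow\quad\|N_{12}\|_4^4\ge\delta^4n.\tag{4.1}$$

**Example 4.2.** Let $V=\mathbb R^{m\times m}$, so that $n=m^2$, and let $N(x,y,z,w)=\operatorname{tr}(xyzw)/m$. The bilinear forms $(y,z)\mapsto(yz)_{ij}/\sqrt m$ show that $\gamma_{14|23}(N)\le1$ and $\gamma_{12|34}(N)\le1$. Each of $N_{12}$ and $N_{14}$ has $n$ nonzero singular values, all equal to $1$. However, $\|N\|_{\rm inj}\le1/m$. Thus both factorization hypotheses in the theorem are needed.

Here is the plan of the proof. From $N$ we build a channel that makes two noisy copies of its input, and we iterate it on a binary tree of depth $R$. A single leaf may be too noisy to be useful. For a suitable $R$, however, two leaves from opposite branches determine the root up to an entropy that is a small multiple of $R$. There are $2^R$ disjoint pairs of such leaves, and this is enough to produce a rank-one term. We begin with this last step.

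### 4.1 Extendible States

Give $\mathcal M=\mathbb C^{n\times n}$ the inner product $\langle a,b\rangle=\operatorname{tr}a^*b$. Let $a^{(i)}\in\mathcal M^{\otimes r}$ have $a$ in position $i$ and identities elsewhere. The next lemma adapts the second moment argument of Kesten and Stigum [11].

**Lemma 4.3.** *Let $\mathcal E:\mathcal M^{\otimes r}\to\mathcal M$ be unital and completely positive. Suppose that $\mathcal E(a^{(i)})=\Theta(a)$ for all $i$ and $a$, where $\Theta$ is self-adjoint. Let $P$ be the spectral projection of $\Theta$ for the eigenvalues at least $\sqrt{2/r}$. Then there are unit vectors $v_t\in\mathbb C^n$ and weights $w_t>0$ with $\sum w_tv_tv_t^*=I$ such that*
$$\|Pa\|^2\le2r\sum_tw_t|v_t^*av_t|^2\qquad\text{for all }a\in\mathcal M.$$

*Proof.* Since $\Theta$ is unital and self-adjoint, it preserves the trace. Call $\kappa$ *admissible* if there are finitely many $G_t\succeq0$ with $\sum G_t=I$ such that every $b\in\operatorname{im}P$ can be written as
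$$b=\sum f(t)G_t\quad\text{with}\quad\sum|f(t)|^2\operatorname{tr}G_t\le\kappa\|b\|^2.$$
Some $\kappa$ is admissible, because the $G_t$ can be chosen to span $\mathcal M$.

Given such a family, consider the new family $\mathcal E(G_{t_1}\otimes\cdots\otimes G_{t_r})$. Let $b\in\operatorname{im}P$, and take $c\in\operatorname{im}P$ with $\Theta c=b$. Then $\|c\|^2\le\frac r2\|b\|^2$. If $f$ represents $c$ in the old family, then $\frac1r\sum_if(t_i)$ represents $b$ in the new one.

Expand its weighted square sum. Each of the $r$ diagonal terms is at most $\kappa\|c\|^2/r^2$. Each other term is $r^{-2}\operatorname{tr}\mathcal E((c^*)^{(i)}c^{(j)})$. Its modulus is at most $\|c\|^2/r^2$, by Cauchy–Schwarz for the positive functional $\operatorname{tr}\circ\,\mathcal E$. Hence $\frac r2(1+\kappa/r)=(r+\kappa)/2$ is admissible. By iteration, $2r$ is admissible.

Splitting the $G_t$ into rank-one matrices changes none of these sums, so assume that $G_t=w_tv_tv_t^*$. For $b=Pa$ we have $\|b\|^2=\langle b,a\rangle=\sum\overline{f(t)}w_tv_t^*av_t$. Cauchy–Schwarz finishes the proof. $\square$

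A state $\tau$ on $\mathbb C^n\otimes\mathbb C^n$ is *$r$-extendible* if some state $\tilde\tau$ on $\mathbb C^n\otimes(\mathbb C^n)^{\otimes r}$ has marginal $\tau$ on the first factor together with each one of the others. The following is a de Finetti inequality for a restricted class of tests. Unlike general inequalities such as those of [6], it does not involve $n$.

**Lemma 4.4.** *Let $\sigma\succeq0$ be an operator on $V\otimes V$ with $\gamma_{13|24}(\sigma)\le1$ and with both partial traces at most $I$. Let $\tau$ be an $r$-extendible state whose first marginal is at most $(K/n)I$. Then*
$$\operatorname{tr}(\sigma\tau)\le\sqrt K\Big((2/r)^{1/4}+4r\|\sigma\|_{\rm inj}^{1/2}\Big).$$

*Proof.* Let $\beta$ be the maximum of $(v\otimes u)^*\sigma(v\otimes u)$ over complex unit vectors. Splitting into real and imaginary parts gives $\beta\le4\|\sigma\|_{\rm inj}$.

Define a completely positive map $\tilde\Lambda:\mathcal M^{\otimes r}\to\mathcal M$ by
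$$\operatorname{tr}(\tilde\tau(a\otimes y))=\tfrac Kn\operatorname{tr}(a^T\tilde\Lambda(y)).$$
Then $\Lambda(b)=\tilde\Lambda(b^{(i)})$ does not depend on $i$, and $\Lambda(I)\preceq I$. The matrix $A=\Lambda^*(I)$ is $n/K$ times the second marginal of $\tau$. We may assume that it is invertible, by mixing $\tau$ slightly with the product of its first marginal and $I/n$ and passing to the limit.

Put $\mathcal L(b)=\Lambda(A^{-1/4}bA^{-1/4})$. The Petz map $\mathcal P(a)=A^{-1/2}\Lambda^*(a)A^{-1/2}$ is unital and completely positive, and $\Lambda\mathcal P=\mathcal L\mathcal L^*$. With $G=I-\Lambda(I)$, set
$$\mathcal E(y)=\tilde\Lambda(\mathcal P^{\otimes r}y)+\operatorname{tr}\big((G/\operatorname{tr}G)^{\otimes r}y\big)\,G,$$
omitting the last term if $G=0$. Lemma 4.3 applies, with $\Theta(a)=\mathcal L\mathcal L^*a+\operatorname{tr}(Ga)G/\operatorname{tr}G$. We have $\mathcal L\mathcal L^*\preceq\Theta\preceq\mathrm{id}$, the second inequality by the Kadison–Schwarz inequality. Therefore $\|\mathcal L\|_\infty\le1$ and $\|(\mathrm{id}-P)\mathcal L\|_\infty\le(2/r)^{1/4}$.

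Write $\sigma=\sum a_e\otimes b_e$ with $|a|,|b|\le1$, and put $b_e'=A^{1/4}b_eA^{1/4}$. Then
$$\operatorname{tr}(\sigma\tau)=\tfrac Kn\sum_e\langle a_e,\mathcal Lb_e'\rangle,\qquad\sum_e\|a_e\|^2\le n,\qquad\sum_e\|b_e'\|^2\le\sum_e\|A^{1/2}b_e\|\|b_eA^{1/2}\|\le\tfrac nK.$$
So $(\mathrm{id}-P)\mathcal L$ contributes at most $\sqrt K(2/r)^{1/4}$ to $\operatorname{tr}(\sigma\tau)$.

The contribution of $P\mathcal L$ is $\frac Kn\operatorname{tr}(P\mathcal L\mathcal SP)$, where $\mathcal S(y)=\sum_e\langle a_e,y\rangle b_e'$. We have $\mathcal S(vv^*)=A^{1/4}\sigma_vA^{1/4}$, where $\sigma_v=(\bar v\otimes I)^*\sigma(\bar v\otimes I)$. Here $0\preceq\sigma_v\preceq\beta I$ for unit $v$, and $\sum w_t\sigma_{v_t}$ is a partial trace of $\sigma$. Read the conclusion of Lemma 4.3 as an operator inequality on $\mathcal M$ and take traces. This gives $\|P\mathcal L\|^2\le\operatorname{rank}P\le2rn$ and
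$$\|\mathcal SP\|^2\le2r\sum_tw_t\|\mathcal S(v_tv_t^*)\|^2\le2r\beta\sum_tw_t\operatorname{tr}(A\sigma_{v_t})\le2r\beta n/K.$$
The second contribution is therefore at most $2r\sqrt{K\beta}$ in modulus. $\square$

### 4.2 A Three-Party State

Let $N$ be as in Theorem 4.1. Identify $E=V\otimes V$ with the space of real $n\times n$ matrices. For $\Psi\in E^{\otimes3}$, let $M:E\to E\otimes E$ be the map $z\mapsto\Psi(\cdot,\cdot,z)$. Let $M'$ be $M$ followed by the exchange of the two copies of $E$, and put $\sigma=M^TM$.

**Lemma 4.5.** *There is a cyclically symmetric $\Psi\in E^{\otimes3}$ with the following properties.*

*(a) $Z:=\|\Psi\|^2\ge\delta^{14}n$.*

*(b) $\Gamma(\sigma)\le1$, $\|\sigma\|_{\rm inj}\le\|N\|_{\rm inj}$ and $\operatorname{tr}\sigma^{1/4}\le n$. The operator $\sigma$ and both of its partial traces are at most $I$.*

*(c) Each of $M$ and $M'$ has the form $\sum_g\alpha_g\otimes\beta_g$, where $\alpha_g,\beta_g:V\to E$ satisfy $\sum\alpha_g^T\alpha_g\preceq I$ and $\sum\beta_g^T\beta_g\preceq I$.*

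*Proof.* By Lemma 3.2, the tensor $X=N_{12}N_{12}^T$ has $\Gamma(X)\le1$ and $\|X\|_{\rm inj}\le\|N\|_{\rm inj}$. Also $\|X\|^2\ge\delta n$. Let $c_u\in E$ be the columns of $N_{12}$. The operator $\Phi(y)=\sum c_uyc_u^T$ on $E$ is $X$ with its factors permuted.

Put $\rho=\Phi\Phi^T$. It is both positive semidefinite and completely positive. It satisfies
$$\Gamma(\rho)\le1,\qquad\|\rho\|_{\rm inj}\le\|N\|_{\rm inj},\qquad\operatorname{tr}\rho^{1/2}=\|\Phi\|_1\le n,\qquad\operatorname{tr}\rho\ge\delta n.$$
Hölder's inequality gives $\operatorname{tr}\rho^4\ge\delta^7n$. Define
$$\Psi(x,y,z)=\operatorname{tr}\big(\rho(x)\rho(y)\rho(z)\big).$$

(a) We have $\Psi=\rho^{\otimes3}\sum e_{ij}\otimes e_{jk}\otimes e_{ki}$. Hence $Z=\operatorname{tr}Q^3$, where $Q=\sum e_{ij}\otimes\rho^2(e_{ij})$ is the Choi matrix of $\rho^2=\rho\circ\rho$. This matrix is positive semidefinite, and it is a flattening of $\rho^2$. Thus $\operatorname{tr}Q\le n$ and $\operatorname{tr}Q^2=\operatorname{tr}\rho^4$. It follows that $Z\ge(\operatorname{tr}Q^2)^2/\operatorname{tr}Q\ge\delta^{14}n$.

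(b) Let $x,y$ run over an orthonormal basis of $E$. Then $\sigma=\rho B\rho$, where $\langle z,Bz\rangle=\sum_{x,y}\operatorname{tr}(\rho(x)\rho(y)z)^2$. Up to a permutation of factors, $B$ is the square of the sum of Kronecker products $\sum_x\rho(x)\otimes\rho(x)$. That sum is a permutation of $\rho^2$. Hence $\Gamma(B)\le1$, and Lemma 3.2 gives the first two claims. It also gives $\sigma\preceq\rho^2\preceq I$. The remaining claims follow from monotonicity of eigenvalues and from $\mu(\rho)\le1$.

(c) Write $\rho(uw^T)=\sum_e(a_eu)(b_ew)^T$ with $|a|,|b|\le1$. Then
$$\Psi(x,y,uw^T)=\sum_{e,j}\big(\rho(y)a_eu\big)_j\,\big(\rho(x)^Tb_ew\big)_j.$$
Let the two factors on the right define $\langle\alpha_{ej}u,y\rangle$ and $\langle\beta_{ej}w,x\rangle$. Since $\mu(\rho)\le1$, the family $(\rho(x))_x$ has norm at most $1$. This gives the required bounds for $M'$. For $M$, repeat the argument with an expression $\rho(uw^T)=\sum_e(a_ew)(b_eu)^T$, which exists because $\gamma_{14|23}(\rho)\le1$. $\square$

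For the rest of this section put $K=n/Z$, so that $1\le K\le\delta^{-14}$. Let $\Omega=(MM^T)^{1/2}$. We view $\Omega/\sqrt Z$ as a unit vector in $E^{\otimes4}$, with row factors $A,B$ and column factors $A',B'$.

**Lemma 4.6.** *The marginals of $\Omega/\sqrt Z$ on $AA'$, $AB'$, $BA'$ and $BB'$ have entropy at most $\log n+64K$.*

*Proof.* Fix one of the cuts $AA'|BB'$ and $AB'|BA'$. For $j\ge1$ we have $\Omega^{2j}=M\sigma^{j-1}M^T$, and $\sigma^{j-1}=\sum a_e\otimes b_e$ with $|a|,|b|\le1$. Thus
$$\Omega^{2j}=\sum_{g,e,h}\alpha_ga_e\alpha_h^T\otimes\beta_gb_e\beta_h^T.$$
Each of the two families on the right has total squared Frobenius norm at most $n$. So $\Omega^{2j}$ has nuclear norm at most $n$ across the first cut. Replacing $M^T$ by $M'^T$ gives the same bound across the second.

For $x=\sin\theta\in[0,1]$, the Fourier series of $|\sin\theta|$ reads
$$x=\frac8\pi\sum_{j\ge1}\frac{\sin^2(j\theta)}{4j^2-1}.$$
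Its $k$-th partial sum is an even polynomial $p_k(x)$ without constant term, and $0\le x-p_k(x)\le\min(x,1/k)$. The Chebyshev recurrence in $\cos2\theta=1-2x^2$ shows that the absolute values of its coefficients sum to at most $7^k$. Hence $p_k(\Omega)$ has nuclear norm at most $7^kn$ across our cut, and
$$\|\Omega-p_k(\Omega)\|^2\le k^{-3/2}\operatorname{tr}\sigma^{1/4}\le k^{-3/2}n.$$
By (3.2), $\Omega$ is within $2k^{-3/4}\sqrt n$ of a tensor of rank at most $100^kn$ across the cut.

List the squared singular values of $\Omega/\sqrt Z$ across the cut in decreasing order, and let $i$ be a random index with this distribution. Let $\kappa\ge1$ be the least integer with $i\le100^\kappa n$. We have shown that $\Pr(\kappa>k)\le4Kk^{-3/2}$, so $\mathbb E\kappa\le12K$. Comparison with the distribution $2^{-k}$ shows that $\kappa$ has entropy at most $\mathbb E\kappa\log2$. Hence $i$ has entropy at most $\log n+\mathbb E\kappa\log200\le\log n+64K$. $\square$

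### 4.3 Copying along a Tree

The next proof uses the growth of entropy along a Markov chain, in the spirit of Kaimanovich and Vershik [10]. The idea of obtaining extensions from recovery maps is due to Li and Winter [15]; see also [7].

**Lemma 4.7.** *There are numbers $\Delta(R)\ge0$, for integers $R\ge1$, with $\sum_{j\ge0}2^{-j}\Delta(2^j)\le132K$ and with the following property. For each $R$ there is a $2^R$-extendible state $\tau$ whose first marginal is at most $(K/n)I$ and which satisfies*
$$\operatorname{tr}(\sigma\tau)\ge e^{-4\Delta(R)}(2K)^{-26}.$$

*Proof.* **Step 1: the channel.** Let $H=\operatorname{im}\sigma$. Cyclic symmetry gives $\Psi\in H^{\otimes3}$. Thus $J=M\sigma^{-1/2}$ and $J'=M'\sigma^{-1/2}$ are isometries from $H$ to $H\otimes H$. Define the channel
$$\mathcal C(y)=\tfrac12(JyJ^T+J'yJ'^T).$$
Discarding either output gives the same channel $\mathcal N$.

Let $\omega_0$ be the pure state of the symmetric unit vector $\sigma^{1/2}/\sqrt Z\in H\otimes H$. Put $\omega=(\mathrm{id}\otimes\mathcal C)\omega_0$, and call its factors $W,A,B$. This is the average of the pure state $\Psi/\sqrt Z$ and its image under the exchange of $A$ and $B$. It is therefore invariant under all permutations of $W,A,B$, and its one-party marginals are $\sigma/Z$. Lemma 4.5(b) gives
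$$\log Z\le S(W)\le\log(n^2/Z)=\log Z+2\log K.\tag{4.2}$$

Put $\omega_k=(\mathrm{id}\otimes\mathcal N^k)\omega_0$ and $h(k)=S(\omega_k)-S(W)$. Both $\omega_0$ and $\omega_1$ are invariant under exchange, so $(\mathcal N\otimes\mathrm{id})\omega_0=\omega_1$. By induction,
$$(\mathcal N^a\otimes\mathcal N^b)\omega_0=\omega_{a+b}.\tag{4.3}$$
Since $J\sigma^{1/2}J^T=\Omega$, the state $\omega_2=(\mathcal N\otimes\mathcal N)\omega_0$ is the average of the four marginals in Lemma 4.6. Hence $h(2)\le64K+\log(4K)\le66K$.

**Step 2: pairs of leaves.** Starting from $\omega$, apply $\mathcal C$ to $A$ and $B$, then to all of their outputs, and so on for $R$ rounds. Put $r=2^R$. We obtain descendants $A_1,\dots,A_r$ of $A$ and $B_1,\dots,B_r$ of $B$. Let $Y_i=A_iB_i$. The state of $WY_i$ is the same for all $i$.

By (4.3), the pairs $WA_i$ and $WB_i$ are in the state $\omega_{R+1}$, and $Y_i$ is in the state $\omega_{2R+1}$. Weak monotonicity for $W,A_1,B_1$ gives $h(R+1)\ge0$. Weak monotonicity for $W,Y_1,Y_2$ and strong subadditivity give
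$$0\le S(W|Y_i)\le S(WA_i)+S(WB_i)-S(W)-S(Y_i)=2h(R+1)-h(2R+1).$$
Call the right side $\Delta(R)$. The required sum telescopes:
$$\sum_{j=0}^t2^{-j}\Delta(2^j)=2h(2)-2^{-t}h(2^{t+1}+1)\le132K.$$

**Step 3: splitting the root.** Use $H\subset V\otimes V$ to write $W=W_1W_2$. By Lemma 4.5(c), each of the two pure states making up $\omega$ has nuclear norm at most $n/\sqrt Z$ across $W_1A|W_2B$. With (4.2), this gives $S(W_2|B)\le\log(2K^2)$. The same bound holds for $S(W_1|A)$ and, by symmetry, with $A$ and $B$ exchanged.

Apply weak monotonicity to the factors $W_2$, $W_1A_i$ and $B$ of $(\mathrm{id}\otimes\mathcal N^R\otimes\mathrm{id})\omega$. We obtain
$$S(W_1A_i)\le S(WA_i)+\log(2K^2),$$
and similarly for $B_i$. The marginal on $W_1$ is at most $I/Z$, so $S(W_1)\ge S(W)-2\log K$. Therefore
$$S(W_1|Y_i)\le S(W_1A_i)+S(W_1B_i)-S(W_1)-S(Y_i)\le\Delta(R)+6\log(2K).$$
The same holds for $W_2$. Since $S(W|Y_i)\ge0$, we conclude that
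$$I(W_1:W_2|Y_i)\le2\Delta(R)+12\log(2K).$$

**Step 4: recovery.** Apply Theorem 2.1 and discard $Y_i$ from the output. This gives a channel from $Y_i$ to $\mathbb C^n$ for which the joint state $\tau$ of $W_1$ and the output satisfies
$$F(\sigma/Z,\tau)\ge e^{-\Delta(R)}(2K)^{-6}.$$
Applying this channel to all the $Y_i$ shows that $\tau$ is $r$-extendible. Its first marginal is at most $I/Z=(K/n)I$.

Let $\sigma_j$ and $\tau_j$ be the diagonal entries of $\sigma$ and $\tau$ in an eigenbasis of $\sigma$. Monotonicity of fidelity and Hölder's inequality give
$$F(\sigma/Z,\tau)\le Z^{-1/2}\sum_j(\sigma_j\tau_j)^{1/4}\tau_j^{1/4}\sigma_j^{1/4}\le Z^{-1/2}\operatorname{tr}(\sigma\tau)^{1/4}(\operatorname{tr}\sigma^{1/2})^{1/2}\le\sqrt K\operatorname{tr}(\sigma\tau)^{1/4}.$$
The claim follows. $\square$

**Proof of Theorem 4.1.** At most $5280K$ powers of two $R$ satisfy $\Delta(R)>R/40$. So, for a large absolute constant $C_0$, we can choose $R$ with
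$$\Delta(R)\le R/40,\qquad C_0\log(2K)\le R\le e^{C_1K},$$
where $C_1$ is also absolute. Lemmas 4.7 and 4.4 give
$$e^{-R/10}(2K)^{-26}\le\sqrt K\Big(2e^{-R/6}+2^{R+2}\|\sigma\|_{\rm inj}^{1/2}\Big).$$
If $C_0$ is large enough, the first term on the right is at most half of the left side, and it follows that $\|\sigma\|_{\rm inj}\ge e^{-2R}$. Finally, $\|N\|_{\rm inj}\ge\|\sigma\|_{\rm inj}$ and $K\le\delta^{-14}$. $\square$

## 5 Tensors with Small Flattenings

A sum of $q$ odeco tensors has flattenings of rank at most $qn$. In this section we prove an approximate converse.

**Theorem 5.1.** *For all $d\ge4$, $K\ge1$ and $0<\varepsilon<1$ there is $q=q(d,K,\varepsilon)$ with the following property. Let $X\in V^{\otimes d}$ be contractive, with $\|X_I\|_1\le Kn$ whenever $|I|=2$. Then there are odeco tensors $D_1,\dots,D_q$ with weights in $[-1,1]$ such that*
$$\|X-(D_1+\cdots+D_q)\|\le\varepsilon\sqrt n.$$
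*If $X$ is symmetric, the $D_j$ can be taken symmetrically odeco. For $d=4$, contractivity can be weakened to $\mu(X)\le1$.*

Since $\|X\|^2\le n$, the nuclear norm hypothesis holds whenever these flattenings have rank at most $K^2n$.

**Example 5.2.** The tensor of Example 4.2 is contractive and has squared norm $n$. Two of its three square flattenings have rank $n$. Its inner product with any sum as in the theorem is at most $qn/m$. Hence no pairing can be left out of the hypothesis when $d=4$. In the same way, Example 6.3 below shows that the theorem fails for $d=3$.

**Lemma 5.3.** *Suppose that $Y\in V^{\otimes d}$ satisfies $\langle Y,D\rangle<\eta^2n$ for every unit odeco $D$, where $\eta>0$. Then $\|PY\|_{\rm inj}\le\eta$ for a product $P$ of orthogonal projections of corank at most $\eta n$. If $Y$ is symmetric, it suffices to test symmetrically odeco $D$, and the projections can be taken equal.*

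*Proof.* As long as possible, choose unit vectors on which $Y$ has absolute value greater than $\eta$, and restrict each factor to the orthogonal complement of its vector. In the symmetric case the $d$ vectors can be taken equal, because $\|Y\|_{\rm inj}=\max_{\|v\|=1}|Y(v,\dots,v)|$ by Banach's theorem [3]. After $j$ steps, complete the chosen vectors to orthonormal bases and choose signs. This gives a unit odeco $D$ with $\langle Y,D\rangle\ge j\eta$. Hence $j<\eta n$. $\square$

**Lemma 5.4.** *Let $X\in V^{\otimes d}$ satisfy $\mu(X)\le1$, and let $0<\varepsilon,\eta<1$. Suppose that $\langle X,Y\rangle\le\varepsilon n$ whenever $\|Y\|^2\le n$ and $\|Y\|_{\rm inj}\le\eta$. Then $X$ is within $3\varepsilon\sqrt n$ of a sum of $q(d,\varepsilon,\eta)$ odeco tensors with weights in $[-1,1]$. They can be taken symmetrically odeco if $X$ is symmetric.*

*Proof.* Decrease $\eta$ so that $d\eta\le\varepsilon^2$. Let $\mathcal O$ be the convex hull of the unit odeco tensors. In the symmetric case, use only symmetrically odeco ones and work in the space of symmetric tensors.

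Suppose that $X$ is farther than $2\varepsilon\sqrt n$ from $\eta^{-2}\mathcal O$. By separation, some $Y$ with $\|Y\|^2=n$ satisfies
$$n\ge\langle X,Y\rangle>2\varepsilon n+\eta^{-2}\max_{D\in\mathcal O}\langle D,Y\rangle\ge2\varepsilon n.$$
So Lemma 5.3 applies to $Y$. By (3.1),
$$\langle X,Y\rangle=\langle X,PY\rangle+\langle X-PX,Y\rangle\le\varepsilon n+\sqrt{d\eta}\,n\le2\varepsilon n,$$
which is a contradiction.

We finish with Maurey's sampling argument. A point of $\eta^{-2}\mathcal O$ is $\eta^{-2}\mathbb ED$ for a random unit odeco $D$. Replacing the expectation by the average of $q=\lceil\eta^{-4}\varepsilon^{-2}\rceil$ independent samples gives mean squared error at most $\varepsilon^2n$. $\square$

**Lemma 5.5.** *For every $0<\varepsilon<1$ there is $\eta>0$ such that every $X\in V^{\otimes4}$ with $\Gamma(X)\le1$ satisfies the hypothesis of Lemma 5.4.*

*Proof.* Suppose that $\|Y\|^2\le n$ and $\langle X,Y\rangle>\varepsilon n$. We bound $\|Y\|_{\rm inj}$ from below.

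Let $P_i$ project onto the eigenspaces of $Y_{\{i\}}Y_{\{i\}}^T$ with eigenvalue at most $16/\varepsilon^2$. Its corank is at most $\varepsilon^2n/16$. Then $Y'=PY$ satisfies $\mu(Y')\le4/\varepsilon$ and $\|Y'\|_{\rm inj}\le\|Y\|_{\rm inj}$. By (3.1), $\langle X,Y'\rangle\ge\varepsilon n/2$.

Take $k=\lceil(12/\varepsilon)^4\rceil$. For $j=2,3,4$, let
$$Q_j=I-(I-X_{1j}X_{1j}^T)^k$$
act on the factors $1$ and $j$. We have $0\preceq Q_j\preceq I$ and $\Gamma(Q_j)\le2^k$. In terms of the singular values of $X_{1j}$,
$$\|X-Q_jX\|^2=\sum s_i^2(1-s_i^2)^{2k}\le k^{-1/2}\|X_{1j}\|_1.\tag{5.1}$$
Hence $\|X-Q_2Q_3Q_4X\|\le\varepsilon\sqrt n/4$. The tensor $N=Q_4Q_3Q_2Y'$ therefore has $\langle X,N\rangle\ge\varepsilon n/4$.

Apply Lemma 3.2(d) three times. Multiplication by $Q_j$ creates a bound for the pairing that joins $1$ with $j$, and the later multiplications preserve it up to factors $2^k$. Thus
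$$\Gamma(N)\le L:=4\cdot8^k/\varepsilon,\qquad\|N\|_{\rm inj}\le8^k\|Y\|_{\rm inj}.$$
Theorem 4.1 and (4.1), applied to $N/L$, give $\|Y\|_{\rm inj}\ge c\big((\varepsilon/(4L))^4\big)$. $\square$

**Proof of Theorem 5.1.** It suffices to verify the hypothesis of Lemma 5.4 with a constant multiple of $\varepsilon$ and some $\eta(d,K,\varepsilon)>0$, for all small $\varepsilon$.

If $d=4$, Lemma 3.3 places $X$ within $\varepsilon\sqrt n$ of a tensor $X'$ with $\Gamma(X')\le L:=12K/\varepsilon^2$. Apply Lemma 5.5 to $X'/L$ with $\varepsilon/L$ in place of $\varepsilon$.

Now let $d\ge5$. Group the factors $4,\dots,d$ into one, and obtain $X'$ from Lemma 3.3 as before. We have $\|X'_{12}\|_\infty\le1$ and $\|X'_{12}\|_1\le Kn$. Put
$$Q=I-(I-X'_{12}X'^{\,T}_{12})^k,\qquad k=\lceil K^2/\varepsilon^4\rceil.$$
As in (5.1), $\|X'-QX'\|\le\varepsilon\sqrt n$, and so $\|X-QX\|\le2\varepsilon\sqrt n$. Moreover, $Q\in V^{\otimes4}$ has $\Gamma(Q)\le(1+L^2)^k$. Apply Lemmas 5.5 and 5.4 to $Q$ divided by an integer exceeding this bound, and repeat the summands. We find that $Q$ is within $\varepsilon\sqrt n$ of a sum of $q_0(K,\varepsilon)$ odeco tensors $D_j$ with weights in $[-1,1]$. Since $X$ is contractive,
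$$\Big\|X-\sum_jD_jX\Big\|\le3\varepsilon\sqrt n.$$

Consider one summand $D=\sum\lambda_ix_i\otimes y_i\otimes z_i\otimes w_i$. Then
$$DX=\sum_i\lambda_ix_i\otimes y_i\otimes X^i,\qquad X^i=X(z_i,w_i,\cdot,\dots,\cdot),\qquad\|X^i\|\le1.$$
For $\ell\ge3$, let $\nu_{i\ell}$ be the nuclear norm of the flattening of $X^i$ at the factor $\ell$. These flattenings are the diagonal blocks of $X_{\{1,\ell\}}$ in the bases $(z_i)$ and $(w_i)$. Hence $\sum_i\nu_{i\ell}\le Kn$.

Project every factor of $X^i$ onto its top $t$ singular directions. By (3.1) and (3.2), the squared error is at most $\sum_\ell\min(1,\nu_{i\ell}^2/t)\le\sum_\ell\nu_{i\ell}/\sqrt t$. The errors in $DX$ for different $i$ are orthogonal, so their total square is at most $dKn/\sqrt t$. Choose $t$ to make this at most $\varepsilon^2n/q_0^2$.

It follows that $X$ is within $4\varepsilon\sqrt n$ of a sum of at most $q_0t^{d-2}n$ rank-one tensors of norm at most $1$. Thus $\langle X,Y\rangle\le5\varepsilon n$ whenever $\|Y\|^2\le n$ and $\|Y\|_{\rm inj}\le\varepsilon/(q_0t^{d-2})$. $\square$

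## 6 Cubic Forms and the Odeco Quadrics

In this section $T\in V^{\otimes3}$ is symmetric, with slices $T_i=T(e_i,\cdot,\cdot)$. We measure its correlation with odeco tensors by
$$\alpha(T)=\frac1n\max\sum_{i=1}^nT(v_i,v_i,v_i)^2,$$
where the maximum is over orthonormal bases. The squared distance from $T$ to the symmetrically odeco tensors is $\|T\|^2-n\alpha(T)$.

For a cubic graph $G$, the invariant $t_G(T)$ is obtained by placing $T$ at each vertex and contracting along the edges. We also define an invariant of degree $16$,
$$U(T)=\operatorname{tr}N^4,\qquad N_{(i,j),(k,l)}=\operatorname{tr}(T_iT_kT_jT_l).$$
The matrix $N$ is symmetric.

**Theorem 6.1.** *There is an absolute constant $C$ such that the following hold for $0<\delta\le1$.*

*(a) Every contractive symmetric $T$ satisfies $U(T)\ge\alpha(T)^8n$. Conversely, if $U(T)\ge\delta n$, then $\alpha(T)\ge\exp(-\exp(C\delta^{-14}))$.*

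*(b) If $T$ is contractive and symmetric, and $|t_G(T)|\ge\delta n$ for some nonplanar 3-connected cubic graph $G$, then $\alpha(T)\ge\exp(-\exp(C\delta^{-56}))$.*

*(c) There is a sequence of contractive symmetric tensors with $\alpha(T)\to0$ and $t_G(T)\ge2^{-|E(G)|}n$ for every connected planar cubic graph $G$.*

We have $\|R_T\|^2=2\|T\bullet T\|^2-2t_{K_4}(T)$, and $K_4$ is planar. Robeva's quadrics therefore have a threshold, which we determine.

**Theorem 6.2.** *For every $0<\delta<1$ there is $c'(\delta)>0$ such that every contractive symmetric $T$ with*
$$\|T\|^2\ge\delta n\qquad\text{and}\qquad\|R_T\|\le(1-\delta)\|T\bullet T\|$$
*satisfies $\alpha(T)\ge c'(\delta)$. For every $\delta\le1/2$, this is false with $1+\delta$ in place of $1-\delta$.*

One example proves both negative statements.

**Example 6.3.** Let $V$ be the space of symmetric $m\times m$ matrices, so that $n=m(m+1)/2$. Put
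$$T(x,y,z)=\sqrt{\tfrac2{m+1}}\operatorname{tr}(xyz).$$
Then $\alpha(T)\le\|T\|_{\rm inj}^2\le2/(m+1)$. Summation over an orthonormal basis of $V$ gives
$$\sum_xx_{ij}x_{kl}=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).\tag{6.1}$$
It follows that $\sum T_i^2$ is the map $y\mapsto((m+2)y+\operatorname{tr}(y)I)/(2m+2)$. Thus $T$ is contractive, $\|T\|^2\ge n/2$, and $\|T\bullet T\|^2=(\frac14+o(1))n$.

Let $G$ be connected, planar and cubic, with $v$ vertices. Expand each edge by (6.1). All terms are nonnegative, and a plane drawing gives a term with one free index for each of its $2+v/2$ faces. Hence
$$t_G(T)\ge2^{-|E(G)|}\Big(\frac{2m}{m+1}\Big)^{v/2}m^2\ge2^{-|E(G)|}n.$$
In particular, $t_{K_4}(T)\ge(\frac18-o(1))n$, and so $\|R_T\|\le(1+o(1))\|T\bullet T\|$.

For the positive statements we need two results from graph theory.

- If $st$ is an edge of a 2-connected graph, then the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor [14]. This is called an *$st$-ordering*.
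- Every 3-connected nonplanar graph with at least six vertices has a cycle with three pairwise crossing chords. This is the Kelmans–Thomassen refinement of Kuratowski's theorem [22].

Suppose that a tensor network is oriented acyclically, with an incoming and an outgoing edge at every vertex. It is then a composition of flattenings tensored with identity maps. Its operator norm, from the incoming free edges to the outgoing ones, is at most the product of the norms of those flattenings.

**Lemma 6.4.** *Let $H$ be a connected proper induced subgraph of a 3-connected cubic graph $G$, with a contractive tensor at each vertex. Let $e$ be an edge leaving $H$ at the vertex $v$. As a map from $e$ to the other edges leaving $H$, the network on $H$ is the flattening of the tensor at $v$ followed by a map of operator norm at most $1$.*

*Proof.* End $e$ at a new vertex $s$, end the other leaving edges at a new vertex $t$, and add the edge $st$. The resulting graph is 2-connected. Indeed, deleting $s$ or $t$ leaves it connected. For $u\in H$, every component of $H-u$ has an edge leaving $H$, because $G-u$ is connected. Now orient the edges by an $st$-ordering. The second vertex in the ordering must be $v$. $\square$

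**Proof of Theorem 6.1.** Part (c) is Example 6.3. For a unit vector $v$ we have
$$\langle v\otimes v,N(v\otimes v)\rangle=\operatorname{tr}T(v,\cdot,\cdot)^4\ge T(v,v,v)^4.$$
Hence $U(T)\ge\sum_iT(v_i,v_i,v_i)^{16}$ for every orthonormal basis. By convexity, $U(T)\ge\alpha(T)^8n$.

Let $G$ be nonplanar, 3-connected and cubic. Take a cycle with chords $ab$, $cd$, $ef$ whose ends occur in the order $a,c,e,b,d,f$. Let $N_G\in V^{\otimes4}$ be the network on $G-\{a,b\}$. Its free edges $1,2$ are the cycle edges leaving $a$ toward $c,f$. Its free edges $3,4$ are those leaving $b$ toward $e,d$.

The two remaining arcs of the cycle are disjoint paths joining $1$ to $3$ and $2$ to $4$. The chords $cd$ and $fe$ give disjoint paths joining $1$ to $4$ and $2$ to $3$. Since $G-\{a,b\}$ is connected, each pair of paths extends to a partition of its vertices into two connected sets. Contracting the edges between the two sets expresses $N_G$ as in Definition 3.1. By Lemma 6.4,
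$$\gamma_{13|24}(N_G)\le1,\qquad\gamma_{14|23}(N_G)\le1.\tag{6.2}$$

We claim that $\|(N_G)_{12}\|_4^4\ge\delta n$ implies $\alpha(T)\ge\eta^4$, where $\eta=\min(\delta/192,\,c(\delta/16)/2)$. Suppose not. By Cauchy–Schwarz and Lemma 5.3, there is a contractive symmetric $T'=PT$ with
$$\|T'\|_{\rm inj}\le\eta,\qquad\|T-T'\|^2\le3\eta n.\tag{6.3}$$
Let $v$ be the vertex carrying the free edge $1$. Let $N'$ be the network in which $T$ is replaced by $T'$ at $v$ only. It also satisfies (6.2). Lemma 6.4 gives $\|N_G-N'\|^2\le3\eta n$, and Lemma 3.2(a) gives $\|(N_G-N')_{12}\|_\infty\le2$. Therefore $\|(N_G-N')_{12}\|_4^4\le12\eta n\le\delta n/16$, and $\|N'_{12}\|_4^4\ge\delta n/16$.

Now contract the edge $1$ of $N'$ with a unit vector. The tensor at $v$ becomes a matrix of operator norm at most $\eta$. The graph $G$ with the edge $av$ deleted is 2-connected, and an $ab$-ordering of it shows that $\|N'\|_{\rm inj}\le\eta$. This contradicts Theorem 4.1 and proves the claim.

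For $G=K_{3,3}$ we have $(N_G)_{12}=N$, so the claim gives (a). In general, $t_G(T)=\langle N_G,T\bullet T\rangle$, and $(T\bullet T)_{12}$ has operator norm at most $1$ and rank at most $n$. Thus (4.1) and the claim give (b). $\square$

**Proof of Theorem 6.2.** The last statement follows from Example 6.3. Put $X=T\bullet T$. Let a tilde denote the exchange of the factors $2,3$, and let a hat denote the exchange of the factors $3,4$. Then $\hat X=X$ and $R_T=X-\tilde X$. Since $\|X\|^2\ge\|T\|^4/n$, the hypotheses give
$$g(T):=2\langle X,\tilde X\rangle-\|X\|^2=\|X\|^2-\|R_T\|^2\ge\delta^3n.$$
If $\alpha(T)<\eta^4$, we can pass to $T'$ as in (6.3). Since $\|T\bullet T-T'\bullet T'\|\le2\|T-T'\|$, this changes $g$ by $O(\sqrt\eta\,n)$. It therefore suffices to prove the following: for every $0<\varepsilon<1$ there is $\eta>0$ such that every contractive symmetric $T$ with $\|T\|_{\rm inj}\le\eta$ has $g(T)\le\varepsilon n$.

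For such a $T$ we have $\gamma_{12|34}(X)\le1$, $\mu(X)\le1$ and $\|X\|_{\rm inj}\le\eta^2$. The flattening $X_{13}$ is the symmetric matrix $\Phi=\sum T_i\otimes T_i$, of operator norm at most $1$. Define tensors $Y^k$ by
$$(Y^k)_{13}=\Phi\big(I-(I-\Phi^2)^k\big).$$
This is a combination of the powers $\Phi^j$ with $j\ge3$. Lemma 3.2(d) gives
$$\gamma_{12|34}(Y^k)\le2^k,\qquad\gamma_{13|24}(Y^k)\le2^k,\qquad\|Y^k\|_{\rm inj}\le2^k\eta^2.$$
By the spectral theorem, $\|(X-Y^k)_{13}\|_\infty\le k^{-1/2}$, the norms $\|Y^k\|$ increase with $k$, and $\langle X,Y^k\rangle\ge\|Y^k\|^2$.

Take $k=\lceil64/\varepsilon^2\rceil$ and $l=4^kk$, and write $Y=Y^l$. Duality of the operator and nuclear norms, along $13|24$ and then along $12|34$, gives
$$|\langle X-Y^k,\tilde X\rangle|\le n/\sqrt k,\qquad|\langle Y^k,\tilde X-\tilde Y\rangle|\le2^kn/\sqrt l=n/\sqrt k.$$
Hence $\langle X,\tilde X\rangle\le\|Y\|^2+2n/\sqrt k$. On the other hand,
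$$0\le\|X-Y-\hat Y\|^2\le\|X\|^2-2\|Y\|^2+2\langle Y,\hat Y\rangle.$$
Together these yield $g(T)\le\varepsilon n/2+2\langle Y,\hat Y\rangle$.

Suppose that $\langle Y,\hat Y\rangle\ge\varepsilon n/4$. The flattening of $2^{-l}\hat Y$ along $14|23$ has operator norm at most $1$ and nuclear norm at most $n$. Apply (4.1) and Theorem 4.1 to $2^{-l}Y$, with $14|23$ as the distinguished pairing. We get $\eta^2\ge c\big((4^{-l-1}\varepsilon)^4\big)$, which is false for small $\eta$. $\square$

The bounds above are independent of $n$, but we have no reason to believe that they are sharp. One exponential comes from Lemma 4.6, and the other from the choice of the depth $R$. We leave the following open.

**Conjecture 6.5.** There is an absolute constant $C$ such that every contractive symmetric tensor of order $3$ satisfies $\alpha(T)\ge C^{-1}(U(T)/n)^C$.
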